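# Bandit Linear Optimization against Linear Swaps and Beyond: An Optimal High-Probability Regret Bound in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Rakhlin, Tewari and Bartlett [1] bounded the regret of bandit linear optimization against an adaptive adversary by $O(n^{3/2}\sqrt{T\ln T}+n\sqrt{T\ln\delta^{-1}})$ with probability $1-\delta$. Their benchmark is the best fixed decision, and their algorithm takes exponential time. We prove the same bound against *the best affine transformation of the player's own decisions*, with a *polynomial-time* algorithm. More generally, against transformations that are linear in $k$ arbitrary features of the decision, the regret is $O(n\sqrt{T(k\ln T+\ln\delta^{-1})})$. A lower bound shows that the rate $n\sqrt{kT\ln T}$ is optimal, including the logarithm.

## 1 Introduction

In *bandit linear optimization*, a player picks $x_t$ from a compact set $D\subset\mathbb R^n$ in rounds $t=1,\dots,T$. An *adaptive* adversary picks $G_t$ knowing the earlier rounds, but not the player's randomness in round $t$. The player earns $G_t^\top x_t$ and observes nothing else. Given a class $\Phi$ of *deviations*, that is, maps from $D$ to its convex hull $K$, the regret is

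$$R_T(\Phi)=\max_{\phi\in\Phi}\sum_{t=1}^T G_t^\top\big(\phi(x_t)-x_t\big).$$

Constant maps give the usual *external regret*. The class of all affine maps of $K$ into itself gives *linear swap regret*, which is never smaller. On the simplex it is the classical swap regret.

For external regret, Rakhlin et al. [1] combined the algorithm of Dani et al. [2] with the optimistic estimates of Auer et al. [3]. They obtained $O(n^{3/2}\sqrt{T\ln T})$ with high probability and asked for an efficient algorithm. Lee et al. [4] gave one with regret $O^*(n^{7/2}\sqrt T)$, where $O^*$ hides logarithms. Zimmert and Lattimore [5] obtained $O^*(n^2\sqrt T)$ efficiently, and $O(n\sqrt{T\ln T})$ without a bound on the running time. Recent algorithms for convex losses achieve $O^*(n^{3/2}\sqrt T)$ efficiently [6, 7].

Richer deviations on general convex sets have been studied mainly with full information. Gordon et al. [8] gave a general reduction. Polynomial-time algorithms are due to Daskalakis et al. [9] for affine maps and to Zhang et al. [10] for maps linear in a feature vector. Anagnostides et al. [11] improved the rates and proved an $\Omega(n\sqrt T)$ lower bound for linear swap regret. The bandit results we know concern special decision sets, such as the simplex [12] and game trees [13].

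We give an algorithm, **SH.P**, for an arbitrary decision set and for deviations linear in $k$ features. It runs in polynomial time, and its regret is $O(n\sqrt{T(k\ln T+\ln\delta^{-1})})$ with high probability.

- With $k=n$, the bound of [1] holds for linear swap regret. We show that $n^{3/2}\sqrt{T\ln T}$ is the minimax rate for this benchmark.
- With $k=1$, the external regret is $O(n\sqrt{T\ln(T/\delta)})$. This improves the efficient bounds above by a factor of at least $\sqrt n$.
- The features may be nonlinear, which covers low-degree polynomial deviations. The dependence on $k$ is optimal for every $k$.

Given unlimited time, one could run exponential weights on a net of $\Phi$ with the bonus of [1]. The obstacle to efficiency is that this bonus is a convex quadratic, which destroys log-concavity. Abernethy and Rakhlin [14] proposed replacing it by a linear upper bound, and found such bounds for the simplex and the ball. On a general set, even checking a proposed bound means maximizing a convex quadratic. Our main observation is that the linear bonus only has to dominate *polynomially many tangent planes* of the quadratic, most of them drawn at random. Each plane can be checked by one linear optimization.

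Several other ingredients are borrowed. Exploration by a log-determinant objective appears in [5], and our design updates are of the Frank–Wolfe type used by Wynn [15]. Continuous exponential weights were used for efficient linear bandits in [16]. Outer approximations of $\Phi$ come from [9], and replacing a fixed point by a random iterate comes from [17]. The calculus of Gaussian smoothing follows [18]. Wei [19] uses data-dependent perturbations in an algorithm for pseudo-regret, whereas ours serve to prove a confidence bound.

Section 2 states the algorithm and the results. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 lists open questions.

## 2 Algorithm SH.P and an Optimal Bound

As in [1], we assume $G_t^\top x\in[0,1]$ for all $x\in D$. Append a coordinate equal to one, pass to the span of $D$, and take a 2-barycentric spanner as the basis. Such a spanner can be found with polynomially many linear optimizations [20]. The dimension grows by at most one, and we may then assume $n\ge2$ and

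$$e_1,\dots,e_n\in D\subset[-2,2]^n,\qquad \mathbf 1^\top x=1\ \text{ for all }x\in D.$$

In particular, $G_t\in[0,1]^n$.

Fix a feature map $\psi:D\to[-2,2]^k$ whose first coordinate is the constant 1. Define

$$\Phi_0=\{M\in[-T,T]^{n\times k}:\mathbf 1^\top M=(1,0,\dots,0)\},\qquad \Phi=\{M\in\Phi_0: M\psi(x)\in K\ \ \forall x\in D\}.$$

The matrix $M$ represents the deviation $x\mapsto M\psi(x)$. The condition on $\mathbf 1^\top M$ keeps the image in the hyperplane of $K$, and is automatic for linearly independent features. The choice $\psi=1$ gives all constant maps. The choice $\psi(x)=(1,x_2,\dots,x_n)$ gives all affine maps of $K$ into itself, because the columns $\phi(e_1)$ and $\phi(e_j)-\phi(e_1)$ have entries in $[-4,4]$.

The player has oracles for maximizing a linear function over $D$, testing membership in $K$, and evaluating $\psi$. For rational polytopes, the second reduces to the first [21]. No oracle for $\Phi$ is needed. Running time counts oracle calls, operations on reals, and uniform or Gaussian draws.

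Let $T\ge4$ and $\delta\in(0,1)$. Set

$$N=nk,\qquad L=k\ln T+\ln\delta^{-1},\qquad \eta=\sqrt{L/T},\qquad \gamma=4n\eta,$$

$$\Lambda=3n^2/\eta^2,\qquad S=\lceil 32n^2\eta^{-2}\ln(2T^6/\delta)\rceil .$$

If $\eta>1/(16n)$, the bound below exceeds $T$ and any play achieves it. We therefore assume $\eta\le1/(16n)$, which gives $\gamma\le1/4$ and $T\ge256n^2k$.

We identify matrices with vectors in $\mathbb R^N$. For $c\in D$, let $P_c:\mathbb R^N\to\mathbb R^n$ be the linear map $M\mapsto M\psi(c)$.

---

**Algorithm 1** SwapHedge.P (**SH.P**)

Set $w_1\equiv1$ and $V_0=T^{-2}I_N$. For $t=1,\dots,T$:

1. Draw $J$ uniformly from $\{1,\dots,T\}$ and set $x^{(0)}=e_1$. For $j=1,\dots,J$, call $(p,\ell)=\mathrm{Design}_t(x^{(j-1)})$ and draw $x^{(j)}\sim p$.
2. Let $(p_t,\ell_t)$ be the output of the last call. Set $c_t=x^{(J-1)}$, $P_t=P_{c_t}$ and $C_t=\mathbb E_{x\sim p_t}[xx^\top]$.
3. Play $x_t=x^{(J)}$ and observe $g_t=G_t^\top x_t$.
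4. Set $\hat G_t=g_tC_t^{-1}x_t$ and $\tilde G_t=\hat G_t+2\eta\ell_t$. Update
$$w_{t+1}(M)=w_t(M)\exp(\eta\tilde G_t^\top P_tM),$$
$$\Phi_t=\{M\in\Phi_{t-1}:P_tM\in K\},\qquad V_t=V_{t-1}+\eta^2P_t^\top C_t^{-1}P_t .$$

---

The sets $\Phi_t$ are convex and decreasing, and all of them contain $\Phi$. The subroutine returns a sampling distribution $p$ and a linear bonus $\ell$.

---

**Algorithm 2** $\mathrm{Design}_t(c)$

Write $P=P_c$. Let $\lambda$ be the law of $PM$ when $M$ has density proportional to $w_t$ on $\{M\in\Phi_{t-1}:PM\in K\}$. Use Lemma A.3 to sample from a law $\tilde\lambda$ on $K$ within total variation $\eta^2$ of $\lambda$.

Let $u$ be the average of $S$ samples from $\tilde\lambda$, and put $\mu=(1-\gamma)u+\gamma\mathbf 1/n$. Initialize $\nu$ and $\pi$ to the uniform distribution on $e_1,\dots,e_n$. Repeat the following pass.

1. Set $p=(1-\gamma)\pi+\gamma\nu$, $C=\mathbb E_p[xx^\top]$, $Q(y)=y^\top C^{-1}y$, $m=\mathbb E_\pi[x]$ and $V=V_{t-1}+\eta^2P^\top C^{-1}P$. Define $\ell\in\mathbb R^n$ by
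$$\ell^\top z=3n+\Lambda(m-\mu)^\top(z-m)\qquad\text{whenever }\mathbf 1^\top z=1.$$
2. *Range test.* For each $x\in\operatorname{supp}p$, maximize $|z^\top C^{-1}x|$ over $z\in D$. If the value exceeds $1/\eta$, whichever of $x,z$ has the larger $Q$ is a *witness*.
3. *Tangent test.* A vector $y$ *passes* if
$$\max_{z\in D}\big(2z^\top C^{-1}y-\ell^\top z\big)\le Q(y).\tag{1}$$
Otherwise the maximizer is a witness. Test the following vectors:
   - $y=0$, and $y=\pm2^jx$ for $x\in\operatorname{supp}p$ and integers $j$ with $\eta/2\le2^j\le1/\eta$;
   - $S$ fresh samples from $\tilde\lambda$;
   - $S$ fresh samples from $\mathcal N(0,PV^{-1}P^\top)$.
4. If there is no witness, return $(p,\ell)$. Otherwise take one witness $z$, with point mass $\delta_z$.
   - If $Q(z)>1/\eta$, set $\nu\leftarrow(1-\frac1{2n})\nu+\frac1{2n}\delta_z$ and then $\pi\leftarrow\nu$.
   - Otherwise set $\pi\leftarrow(1-\frac1{32\Lambda})\pi+\frac1{32\Lambda}\delta_z$.

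---

**Theorem 2.1.** *The algorithm **SH.P** runs in time polynomial in $n$, $k$ and $T$. Against any adaptive adversary, with probability at least $1-5\delta$,*

$$R_T(\Phi)\le100\,n\sqrt{T\,(k\ln T+\ln\delta^{-1})}.$$

*In particular, with $\psi(x)=(1,x_2,\dots,x_n)$, the linear swap regret is at most*

$$100\,n^{3/2}\sqrt{T\ln T}+100\,n\sqrt{T\ln\delta^{-1}}.$$

Taking $\delta=1/T$ gives expected regret $O(n\sqrt{kT\ln T})$. The next theorem shows that this cannot be improved, even with unlimited computation and an oblivious adversary.

**Theorem 2.2.** *There are absolute constants $c_0,C_0>0$ with the following property. For all $d,k\ge1$ and $T\ge(2dk)^{C_0}$, there are a decision set with $n\le2d+3$ and a map $\psi$ with $k$ features such that every algorithm has*

$$\mathbb E R_T(\Phi)\ge c_0\,d\sqrt{kT\ln T}$$

*on some fixed sequence of gains. The same bound holds for linear swap regret on a set with $n=2d+k$. For $d=k$, it is $\Omega(n^{3/2}\sqrt{T\ln T})$.*

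## 3 Analysis

We begin with the guarantees of the subroutine. The maximum in (1) is the same over $D$ and over $K$.

**Lemma 3.1.** *A call to Design ends within $T^5$ passes. Its output satisfies, for all $z\in K$:*

1. *$|z^\top C^{-1}x|\le1/\eta$ for $x\in\operatorname{supp}p$, and $Q(z)\le1/\eta^2$.*
2. *$0\le\ell^\top z\le3n/(2\eta)$ and $Q(z)\le1+2n\,\ell^\top z$.*
3. *$G^\top(u-\mathbb E_p[x])\le9n\eta$ for every admissible gain vector $G$.*

*With probability at least $1-2\delta/T$, it also satisfies:*

4. *The mean $\bar z$ of $\lambda$ has $\|\bar z-u\|_1\le\eta$ and $\ell^\top\bar z\le5n$. Moreover, $\mathbb E_{z\sim\lambda}Q(z)\le6n$.*
5. *For $y\sim\mathcal N(0,PV^{-1}P^\top)$,*
$$\rho:=\mathbb E\max_{z\in K}\big(2z^\top C^{-1}y-\ell^\top z\big)\le1+2\operatorname{tr}(C^{-1}PV^{-1}P^\top).$$

*Proof.* **Termination.** A witness from the range test has $Q(z)>1/\eta$, by Cauchy–Schwarz. A witness from the tangent test has

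$$Q(z)\ge2z^\top C^{-1}y-Q(y)>\ell^\top z.$$

Write $C_\nu$ and $C_\pi$ for the second moment matrices of $\nu$ and $\pi$. When $\nu$ is updated, $C\succeq\gamma C_\nu$ gives $z^\top C_\nu^{-1}z>4n$. The update therefore multiplies $\det C_\nu$ by at least $(1-\frac1{2n})^n\cdot3\ge3/2$. This determinant starts at $n^{-n}$ and is at most $4^n$ by Hadamard's inequality. So $\nu$ is updated at most $3n\ln(4n)$ times.

Between updates of $\nu$, consider

$$f(\pi)=\frac{\ln\det C}{1-\gamma}-\frac\Lambda2\|m-\mu\|_2^2 .$$

We have $\mathbb E_\pi Q\le n/(1-\gamma)\le2n$. Hence the derivative of $f((1-s)\pi+s\delta_z)$ at $s=0$ is

$$Q(z)-\mathbb E_\pi Q+3n-\ell^\top z\ge n .$$

For $s\le1/2$, the corresponding matrix $C_s$ satisfies $C_s\succeq C/2$. Since $Q(z)\le1/\eta$, the second derivative has absolute value at most

$$\|C_s^{-1/2}(zz^\top-C_\pi)C_s^{-1/2}\|_F^2+\Lambda\|z-m\|_2^2\le4(\eta^{-1}+2n)^2+16n\Lambda\le32n\Lambda .$$

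Each step thus raises $f$ by at least $n/(64\Lambda)$. Starting from $\pi=\nu$, the total rise is at most $2n\ln(4n)+8n\Lambda\le9n\Lambda$. The number of passes is therefore at most $(3n\ln(4n)+1)(576\Lambda^2+1)$. This is at most $T^5$, because $\Lambda\le3n^2T$ and $T\ge256n^2$.

**Parts 1–3.** Part 1 follows from the range test and the identity

$$Q(z)=\mathbb E_{x\sim p}(z^\top C^{-1}x)^2.\tag{2}$$

Since $y=0$ passes, $\ell$ is nonnegative on $K$. In particular,

$$0\le\ell^\top\mu=3n-\Lambda\|m-\mu\|_2^2\le3n .$$

It follows that $\|m-\mu\|_1\le\eta$. Each of the two mixtures with weight $\gamma$ changes a gain by at most $\gamma$, so $G^\top(u-\mathbb E_p[x])\le2\gamma+\eta$. This proves part 3.

The coordinates $\ell^\top e_i$ are nonnegative, so $(1-\gamma)\ell^\top u+\frac\gamma n\|\ell\|_1\le3n$. Hence

$$\ell^\top u\le4n,\qquad\|\ell\|_1\le3n/(4\eta),\tag{3}$$

which gives the first claim of part 2.

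For the second claim, fix $x\in\operatorname{supp}p$ and put $a=z^\top C^{-1}x$. We have $Q(x)\le1/\eta$, and also $1=(\mathbf 1^\top x)^2\le Q(x)\,\mathbf 1^\top C\mathbf 1=Q(x)$. If $|a|>1$, then $|a|/Q(x)\in[\eta,1/\eta]$. Some tested vector $y=\tau x$ therefore has $\tau$ between $a/(2Q(x))$ and $a/Q(x)$. For this vector, (1) gives

$$\ell^\top z\ge2\tau a-\tau^2Q(x)\ge\frac{3a^2}{4Q(x)}.$$

In all cases, then, $a^2\le1+\frac43Q(x)\ell^\top z$. Average over $x\sim p$, using (2) and $\mathbb E_pQ=n$.

**Parts 4 and 5.** The means of $\lambda$ and $\tilde\lambda$ differ by at most $4n\eta^2\le\eta/4$ in $\ell_1$. By Hoeffding's inequality, every coordinate of $u$ is within $\eta/(2n)$ of its expectation, except with probability $2n\exp(-S\eta^2/(32n^2))\le\delta/T$. This gives $\|\bar z-u\|_1\le\eta$, and (3) then gives $\ell^\top\bar z\le5n$.

Suppose that, in some pass, one of the two sampled laws gives mass more than $\eta^2$ to vectors violating (1). The probability that all its $S$ samples pass is at most $e^{-S\eta^2}\le\delta/(2T^6)$. By a union bound over passes, except with probability $\delta/T$, both laws give mass at most $\eta^2$ to violating vectors in the final pass.

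If $y\in K$ passes, taking $z=y$ shows that $Q(y)\le\ell^\top y$. Thus

$$\mathbb E_\lambda Q\le\ell^\top\bar z+2\eta^2\cdot\eta^{-2}\le6n.$$

Finally, for every $y$ and every $z\in K$, part 2 gives

$$2z^\top C^{-1}y-\ell^\top z\le\frac{Q(z)}{2n}+2nQ(y)-\ell^\top z\le1+2nQ(y).$$

For a centered Gaussian $y$ we have $\mathbb EQ(y)^2\le3(\mathbb EQ(y))^2$. Use (1) on passing vectors, and the last display with Cauchy–Schwarz on the others. This yields

$$\rho\le\mathbb EQ(y)+1+2\sqrt3\,n\eta\,\mathbb EQ(y)\le1+2\,\mathbb EQ(y).\qquad\square$$

From now on, a subscript $t$ refers to the last call in round $t$. The round is *good* if parts 4 and 5 hold for that call. All rounds are good with probability at least $1-2\delta$.

Let $\mathbb E_t$ condition on $G_t$ and on everything that precedes the draw of $x_t$. This information determines whether round $t$ is good. As in [2],

$$\mathbb E_t\hat G_t=G_t,\qquad\mathbb E_t[\hat G_t\hat G_t^\top]\preceq C_t^{-1}.\tag{4}$$

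In every round, parts 1 and 2 give

$$|\eta\hat G_t^\top z|\le1,\qquad0\le2\eta^2\ell_t^\top z\le1\qquad(z\in K).\tag{5}$$

### 3.1 High Confidence Bounds from Tangent Planes

The bonus $\ell_t^\top z$ may be smaller than the variance bound $Q_t(z)$ by a factor of order $n$. A union bound over $\Phi$ would therefore lose a factor $\sqrt n$ in the regret. Instead, we follow the largest estimation error through a smoothed maximum. For $V\succ0$, define

$$h(\xi)=\max_{M\in\Phi}\langle\xi,M\rangle,\qquad F_V(\xi)=\mathbb E\,h(\xi+\omega),\quad\omega\sim\mathcal N(0,V).$$

These functions appear only in the analysis.

**Lemma 3.2.** *The function $F_V$ is smooth and convex, and $F_V\ge h$. If $M^*\in\Phi$ is the almost surely unique maximizer in $h(\xi+\omega)$, then*

$$\nabla F_V(\xi)=\mathbb EM^*\in\Phi,\qquad\nabla^2F_V(\xi)=\mathbb E[M^*\omega^\top V^{-1}].$$

*If $|\langle\Delta,M\rangle|\le2$ for all $M\in\Phi$, then*

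$$0\le F_V(\xi+\Delta)-F_V(\xi)-\langle\nabla F_V(\xi),\Delta\rangle\le\tfrac12\Delta^\top\big(\nabla^2F_V(\xi)+V^{-1}\big)\Delta .$$

*Proof.* The function $h$ is convex and Lipschitz, and its gradient is the maximizer almost everywhere. This gives convexity and the gradient formula, and Jensen's inequality gives $F_V\ge h$.

Further derivatives are obtained by differentiating the Gaussian density. One differentiation gives the Hessian. A second shows that, at any point, the third derivative in direction $\Delta$ is

$$\mathbb E\Big[\langle\Delta,M^*\rangle\big((\Delta^\top V^{-1}\omega)^2-\Delta^\top V^{-1}\Delta\big)\Big].$$

The variable $\Delta^\top V^{-1}\omega$ is Gaussian with variance $\Delta^\top V^{-1}\Delta$. The display is therefore at most $2\sqrt2\,\Delta^\top V^{-1}\Delta$ in absolute value. Taylor's theorem completes the proof. $\square$

**Lemma 3.3.** *Outside an event of probability $\delta$, if all rounds are good, then for every $M\in\Phi$,*

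$$\eta\sum_{t=1}^T(G_t-\tilde G_t)^\top P_tM\le14nL .$$

*Proof.* Define

$$\xi_t=\eta\sum_{r\le t}P_r^\top(G_r-\tilde G_r),\qquad F_t=F_{V_t},\qquad Z_t=F_t(\xi_t).$$

The quantity to be bounded is at most $h(\xi_T)\le Z_T$. Put

$$\Sigma_t=V_t-V_{t-1}=\eta^2P_t^\top C_t^{-1}P_t,\qquad\kappa_t=\operatorname{tr}(V_t^{-1}\Sigma_t).$$

Fix a good round $t$. Part 5 of Lemma 3.1 says that

$$\eta^2\rho_t\le\eta^2+2\kappa_t.\tag{6}$$

For $\omega\sim\mathcal N(0,V_t)$, the vector $y=P_tV_t^{-1}\omega$ has the law used to define $\rho_t$, and

$$\Sigma_tV_t^{-1}\omega=\eta^2P_t^\top C_t^{-1}y.\tag{7}$$

We pass from $Z_{t-1}$ to $Z_t$ in three steps.

**Changing the covariance.** Split $\omega=V_{t-1}V_t^{-1}\omega+\Sigma_tV_t^{-1}\omega$. The first summand has covariance $V_{t-1}V_t^{-1}V_{t-1}\preceq V_{t-1}$. Adding an independent Gaussian and applying Jensen's inequality gives

$$\mathbb Eh(\xi_{t-1}+V_{t-1}V_t^{-1}\omega)\le Z_{t-1}.$$

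By subadditivity of $h$, equation (7), and $P_t\Phi\subseteq K$,

$$F_t\big(\xi_{t-1}-\tfrac12\eta^2P_t^\top\ell_t\big)\le Z_{t-1}+\tfrac12\eta^2\rho_t .$$

**Subtracting the rest of the bonus.** Put $\xi'=\xi_{t-1}-2\eta^2P_t^\top\ell_t$ and $z^\circ=P_t\nabla F_t(\xi')\in K$. Both are determined before $x_t$ is drawn. The gradient inequality at $\xi'$, combined with the previous display, gives

$$F_t(\xi')\le Z_{t-1}+\tfrac12\eta^2\rho_t-\tfrac32\eta^2\ell_t^\top z^\circ.\tag{8}$$

**Adding the estimation error.** Let $\Delta=\eta P_t^\top(G_t-\hat G_t)$, so that $\xi_t=\xi'+\Delta$. By (4), $\mathbb E_t\Delta=0$ and $\mathbb E_t[\Delta\Delta^\top]\preceq\Sigma_t$. By (5), $|\langle\Delta,M\rangle|\le2$ on $\Phi$. Write

$$X=Z_t-F_t(\xi')=X_1+X_2,\qquad X_1=\langle\nabla F_t(\xi'),\Delta\rangle .$$

All gradients of $F_t$ lie in $\Phi$, so $|X|\le2$ and $|X_1|\le2$. Hence $0\le X_2\le4$. We have $\mathbb E_tX_1=0$, and part 2 of Lemma 3.1 gives

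$$\mathbb E_tX_1^2\le\eta^2Q_t(z^\circ)\le\eta^2(1+2n\,\ell_t^\top z^\circ).$$

The Hessian formula, (7), and the definition of $\rho_t$ give the key inequality

$$\operatorname{tr}\big(\Sigma_t\nabla^2F_t(\xi')\big)=\eta^2\,\mathbb E\big[(P_tM^*)^\top C_t^{-1}y\big]\le\tfrac12\eta^2(\ell_t^\top z^\circ+\rho_t).$$

The player does not know $M^*$, but it knows the law of $y$. This is why the sampled tangent planes suffice. Since $\nabla^2F_t(\xi')+V_t^{-1}\succeq0$, Lemma 3.2 now yields

$$2\,\mathbb E_tX_2\le\tfrac12\eta^2(\ell_t^\top z^\circ+\rho_t)+\kappa_t .$$

Take $s=1/(8n)$. Using $e^a\le1+a+a^2$ for $a\le1$, and $X^2\le2X_1^2+8X_2$, we obtain

$$\frac1s\ln\mathbb E_te^{sX}\le2\,\mathbb E_tX_2+\frac{\mathbb E_tX_1^2}{4n}\le\eta^2\ell_t^\top z^\circ+\tfrac12\eta^2\rho_t+\kappa_t+\eta^2 .$$

Add (8), and use (6) and $\ell_t^\top z^\circ\ge0$. The result is

$$\frac1s\ln\mathbb E_te^{s(Z_t-Z_{t-1})}\le3\kappa_t+2\eta^2.\tag{9}$$

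**Summing over rounds.** By part 1 of Lemma 3.1,

$$\operatorname{tr}\Sigma_t=\eta^2\|\psi(c_t)\|_2^2\sum_{i=1}^nQ_t(e_i)\le4N.$$

Applying $1-a\le-\ln a$ to the eigenvalues of $V_t^{-1}V_{t-1}$ gives

$$\sum_{t=1}^T\kappa_t\le\ln\frac{\det V_T}{\det V_0}\le N\ln(1+4T^3)\le4N\ln T .$$

Also $Z_0\le N$, because $h(\omega)\le T\|\omega\|_1$ and $V_0=T^{-2}I$. Lemma A.2 applied to (9) now gives

$$Z_T\le N+12N\ln T+2\eta^2T+8n\ln\delta^{-1}\le14nL.\qquad\square$$

### 3.2 Potential Function Analysis

Volumes are taken in the affine hull of $\Phi_0$, which has dimension at most $N$. Let $M_0$ have first column $\mathbf 1/n$ and all other columns zero. If $M\in\Phi_0$ is within $1/(2N)$ of $M_0$ in every entry, then $M\psi(x)$ is a probability vector for every $x\in D$. Such an $M$ belongs to $\Phi$. In particular,

$$M_0+\tfrac1{4NT}(\Phi_0-M_0)\subseteq\Phi.\tag{10}$$

**Lemma 3.4.** *Outside an event of probability $\delta$, if all rounds are good, then for every $M\in\Phi$,*

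$$\eta\sum_{t=1}^T\big(\tilde G_t^\top P_tM-G_t^\top u_t\big)\le71nL .$$

*Proof.* Let $W_t=\int_{\Phi_t}w_{t+1}$. Since $\Phi_t\subseteq\Phi_{t-1}$,

$$W_t/W_{t-1}\le\mathbb E_{z\sim\lambda_t}\exp(\eta\tilde G_t^\top z).$$

Fix $z\in K$, and put $a=\eta\hat G_t^\top z$ and $b=2\eta^2\ell_t^\top z$. By (5),

$$e^{a+b}\le e^a(1+2b)\le1+a+a^2+6b.$$

In a good round, (4) and part 4 of Lemma 3.1 therefore give

$$\mathbb E_t\frac{W_t}{W_{t-1}}\le1+\eta G_t^\top\bar z_t+\eta^2\,\mathbb E_{\lambda_t}Q_t+12\eta^2\ell_t^\top\bar z_t\le\exp\big(\eta G_t^\top u_t+67n\eta^2\big).$$

By Lemma A.2, outside an event of probability $\delta$, if all rounds are good then

$$\ln\frac{W_T}{W_0}\le\eta\sum_{t=1}^TG_t^\top u_t+67nL+\ln\delta^{-1}.$$

For a lower bound, fix $M\in\Phi$ and integrate over $(1-\frac1T)M+\frac1T\Phi\subseteq\Phi_T$. By (5), the linear function $\ln w_{T+1}$ varies by at most $3T$ on $\Phi$. On the smaller set it is thus at least $\ln w_{T+1}(M)-3$. By (10), this set has volume at least $(4NT^2)^{-N}W_0\ge T^{-3N}W_0$. Hence

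$$\ln\frac{W_T}{W_0}\ge\eta\sum_{t=1}^T\tilde G_t^\top P_tM-3-3N\ln T .$$

The lemma follows because $3+3N\ln T+\ln\delta^{-1}\le4nL$. $\square$

### 3.3 Plugging in

Lemmas 3.3 and 3.4 show that, with probability at least $1-4\delta$,

$$\max_{M\in\Phi}\sum_{t=1}^TG_t^\top\big(M\psi(c_t)-u_t\big)\le85\,n\sqrt{TL}.\tag{11}$$

The regret against $M$ equals the sum in (11) plus $\sum_tY_t(M)$, where

$$Y_t(M)=G_t^\top M\big(\psi(x_t)-\psi(c_t)\big)+G_t^\top(u_t-x_t)\in[-2,2].$$

Fix $M\in\Phi$, and condition only on the earlier rounds and on $G_t$. Imagine the sequence $x^{(j)}$ continued to $j=T$. It is independent of $J$, so the expectation of the first term of $Y_t(M)$ telescopes to

$$\frac1T\,\mathbb E\Big[G_t^\top M\big(\psi(x^{(T)})-\psi(x^{(0)})\big)\Big]\le\frac1T .$$

The expectation of the second term is at most $9n\eta$, by part 3 of Lemma 3.1.

Choose a subset of $\Phi$ that approximates every element to within $1/(NT)$ in each entry. It can be taken of size at most $(2NT^2)^N\le T^{3N}$. Replacing $M$ by its approximation changes the regret by at most 2. By Lemma A.1 and a union bound, with probability at least $1-\delta$, every $M$ in this subset satisfies

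$$\sum_{t=1}^TY_t(M)\le1+9n\eta T+\sqrt{8T(3N\ln T+\ln\delta^{-1})}\le1+13\,n\sqrt{TL}.$$

Together with (11), this gives $R_T(\Phi)\le98n\sqrt{TL}+3\le100n\sqrt{TL}$.

It remains to bound the running time. There are at most $T^2$ calls to Design, each with at most $T^5$ passes. A pass adds at most one point to the support of $p$, so it performs polynomially many tests.

Each body from which we sample contains a ball of radius $1/(2N)$ around $M_0$ in its affine hull, and has diameter at most $2T\sqrt N$. Membership in it takes at most $T$ membership queries to $K$. On this body $\ln w_t$ is linear and, by (5), varies by at most $3T$. Lemma A.3 therefore produces each sample in polynomial time. This proves Theorem 2.1. $\square$

## 4 A Matching Lower Bound

We prove Theorem 2.2 by presenting $k$ independent learning problems in succession and forcing the player's decisions to reveal which problem is current. A deviation can then insert the solution of each problem. At a single scale, the testing argument is the one used for quadratic losses by Shamir [22]. Gaining a logarithm from geometrically varying scales is an idea used by Li et al. [23] for changing decision sets. Notation introduced here is local to this section.

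### 4.1 Construction

A decision is a pair $(a,z)\in\{1,\dots,k\}\times[-1,1]^d$, embedded in either of two ways:

$$(1,a,a^2,z_1,z_1^2,\dots,z_d,z_d^2)\qquad\text{or}\qquad(e_a,z_1,z_1^2,\dots,z_d,z_d^2).$$

We use only deviations that depend on $a$ alone. They belong to $\Phi$ for the features $(1,\mathbf I\{a=2\},\dots,\mathbf I\{a=k\})$, with matrix entries in $[-4,4]$ after the normalization of Section 2. In the second embedding they are affine maps of $K$ into itself. One argument thus proves both claims.

Set

$$B=\lfloor\tfrac1{16}\log_{64}T\rfloor,\qquad\tau=\lfloor T/(kB)\rfloor,\qquad T'=kB\tau,$$

$$\epsilon=\frac1{120\sqrt\tau},\qquad\Gamma=4d\epsilon T^{1/16},\qquad\beta=T^{-1/4}.$$

For large $C_0$ we have $B\ge1$, $T'\ge T/2$ and $\Gamma\le1/8$. The first $T'$ rounds form $k$ phases, each consisting of $B$ stages of $\tau$ rounds. All gains after round $T'$ are zero.

Draw independent uniform signs $\sigma_{ijr}$ for $i\le k$, $j\le B$ and $r\le d$. Put $\theta_{ijr}=\sum_{j'\le j}8^{-j'}\sigma_{ij'r}$ and $\chi(b)=b(b-1+\beta)$. In stage $j$ of phase $i$, the gain of $(a,z)$ is

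$$\frac12+\zeta_t-\frac{\chi(a-i)}{16k^2}-\epsilon\,64^j\sum_{r=1}^d(z_r-\theta_{ijr})^2.\tag{12}$$

The $\zeta_t$ are independent, with density $f(s)=4\cos^2(2\pi s)$ on $[-\frac14,\frac14]$.

Call the two subtracted terms the *label cost* and the *location cost*. They lie in $[0,1/16]$ and $[0,\Gamma]$, respectively. Thus (12) lies in $[0,1]$, and it is linear in both embeddings.

Fix an algorithm, and let $\mathcal R$ be the supremum of its expected regret over fixed gain sequences. We show that $\mathcal R\ge\epsilon dT'/10$. We may assume $\mathcal R\le\Gamma T$, since otherwise this is immediate.

### 4.2 The location cost

**Lemma 4.1.** *The player's expected total location cost is at least $\epsilon dT'/4$.*

*Proof.* Fix $(i,j,r)$ and condition on all signs except $\sigma=\sigma_{ijr}$. In stage $j$ of phase $i$, put $v_t=8^j(z_{t,r}-\theta_{i,j-1,r})$. Coordinate $r$ then costs $\epsilon(v_t-\sigma)^2$. It suffices to show that

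$$\mathbb E\sum_t(v_t-\sigma)^2\ge\tau/4,$$

where the sum runs over this stage. Suppose not. Then $\mathbb E\sum_tv_t^2\le5\tau/2$.

Observations before the stage do not depend on $\sigma$. During the stage, the two possible densities $f_+$ and $f_-$ of an observation are translates of $f$ at distance $4\epsilon|v_t|$. Let $\bar f$ be their average. Bounding relative entropy by the $\chi^2$-divergence, and using $\int((\sqrt f)')^2=4\pi^2\le40$, we get

$$\mathrm{KL}(f_\pm\|\bar f)\le\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le640\,\epsilon^2v_t^2 .$$

Let $\mathbb P_\pm$ be the laws of the transcript through the end of the stage. Let $\bar{\mathbb P}$ be its law when each observation in the stage is drawn from $\bar f$. By the chain rule, the average of the two divergences $\mathrm{KL}(\mathbb P_\pm\|\bar{\mathbb P})$ is at most $1600\epsilon^2\tau=1/9$. Pinsker's inequality and the triangle inequality give

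$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2/\sqrt{18}<1/2.$$

Hence $\Pr(\sigma v_t\le0)\ge1/4$ in every round of the stage. On that event $(v_t-\sigma)^2\ge1$, which contradicts the supposition. $\square$

### 4.3 The labels

A round of phase $i$ is *early* if $a_t>i$ and *late* if $a_t<i$. Let $E_+$ and $E_-$ be the expected numbers of early and late rounds.

**Lemma 4.2.** $E_++E_-\le T^{3/4}+128k^4\Gamma T^{5/4}$.

*Proof.* Consider any deviation that changes the label as a function of $a$ and sets $z=0$. It increases the total location cost by at most $\Gamma T$. Since $\mathcal R\le\Gamma T$, its expected total saving in $\chi$ is at most $U=32k^2\Gamma T$. The same holds for its saving through the end of any phase, because the adversary could set all later gains to zero. We use the identity $\chi(b+1)-\chi(b)=2b+\beta$.

First stop after phase $i$, replace each label $a>i$ by $a-1$, and keep the other labels. Every changed label saves at least $\beta$. The expected number of early rounds in phase $i$ is therefore at most $U/\beta$, so $E_+\le kU/\beta$.

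Next, over the whole game, replace $a$ by $\min\{a+1,k\}$. A late round saves at least 1, a correctly labeled round loses at most $\beta$, and an early round loses at most $2k$. Hence $E_-\le U+\beta T+2kE_+$.

Adding the two bounds gives $E_++E_-\le\beta T+4k^2U/\beta$, as claimed. $\square$

### 4.4 Plugging in

Use the deviation $(a,z)\mapsto(a,(\theta_{aBr})_{r\le d})$, which leaves the label cost unchanged. Since $|\theta_{iBr}-\theta_{ijr}|\le8^{-j}/7$, its location cost is at most $\epsilon d/49$ in a correctly labeled round. In any other round it is at most $\Gamma$. By Lemma 4.1,

$$\mathcal R\ge\Big(\frac14-\frac1{49}\Big)\epsilon dT'-\Gamma(E_++E_-).$$

Since $\epsilon=O(\sqrt{kB/T})$, Lemma 4.2 gives

$$\Gamma(E_++E_-)=\epsilon d\cdot O\big(dk^{9/2}\sqrt B\,T^{7/8}\big).$$

This is at most $\epsilon dT'/10$ when $T\ge(2dk)^{C_0}$ and $C_0$ is large enough. Therefore

$$\mathcal R\ge\frac{\epsilon dT'}{10}=\frac{d\sqrt{kBT'}}{1200}=\Omega\big(d\sqrt{kT\ln T}\big),$$

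which proves Theorem 2.2. $\square$

## 5 Conclusions and Open Problems

For horizons above a fixed polynomial in the dimension, the rate $n^{3/2}\sqrt{T\ln T}$ of [1] is the minimax rate of linear swap regret under bandit feedback. It can be attained with high probability, against adaptive adversaries, in polynomial time.

The degree of that polynomial is large, and a practical implementation remains to be found. Our lower bound does not address the confidence term $n\sqrt{T\ln\delta^{-1}}$, which dominates only when $\delta<T^{-k}$. We also do not know whether a single algorithm can attain the optimal rates for $k=1$ and $k=n$ simultaneously.

## A Concentration Inequalities and Sampling

**Lemma A.1 (Azuma–Hoeffding).** *Let $Y_1,\dots,Y_T\in[-2,2]$ be adapted, with conditional means at most $a$. With probability at least $1-\delta$,*

$$\sum_{t=1}^TY_t\le aT+\sqrt{8T\ln\delta^{-1}}.$$

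**Lemma A.2.** *Let $s>0$ and let $Z_t$ be adapted. Suppose that $\mathbb E_te^{s(Z_t-Z_{t-1})}\le e^{sa_t}$ in every good round, where $a_t$ is determined by the conditioning in $\mathbb E_t$. Then*

$$\Pr\Big(\text{all rounds are good and }Z_T>Z_0+\sum_{t=1}^Ta_t+s^{-1}\ln\delta^{-1}\Big)\le\delta .$$

*Proof.* Stop the process $\exp\big(s(Z_t-Z_0-\sum_{r\le t}a_r)\big)$ just before the first round that is not good. The stopped process is a nonnegative supermartingale, so Markov's inequality applies. $\square$

**Lemma A.3 (Log-concave sampling [24]).** *Suppose that a convex body in $\mathbb R^N$ is given by a membership oracle, contains a known ball of radius $r$, and has diameter at most $R$. Let $f$ be a linear function that varies by at most $A$ on the body. In time polynomial in $N$, $R/r$, $A$ and $1/\varepsilon$, one can draw a point of the body whose law is within total variation $\varepsilon$ of the density proportional to $e^f$.*
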